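\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$\vspace{0.2cm}}

\begin{document}
\title{A Short Regret Analysis of Adaptive Arm Sequencing Rules in Restless Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Adaptive Sequencing Rules (ASR) algorithm of Gafni and Cohen for restless multi-armed bandits with unknown Markovian dynamics, and give a short proof of its finite-sample regret bound. The algorithm, its parameters and the model are unchanged. A single random variable with an exponential tail bounds the errors of all sample means at all decision times, so the decisions of ASR can be analyzed path by path. In particular, the estimated exploration rates need not be close to the true ones for exploitation to succeed. The resulting bound is stronger than the original: exploiting bad arms costs $O(1)$ and switching arms costs $O(\log\log t)$, which removes one of the two logarithmic terms. The one concentration inequality we use is proved in full.
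\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a player collects rewards from one of $N$ arms at a time, and the arms that are not played may change state as well. We study the version in which the played arm follows an unknown Markov chain and nothing is assumed about the others \cite{TL,LLZ,GC}. A standard application is the choice of a channel in a cognitive radio network.

\subsection{The Performance Measure}

As in \cite{TL,LLZ,GC}, the \emph{regret} compares the player's expected reward with the largest stationary mean. It has three sources: exploring bad arms, exploiting a bad arm by mistake, and finding an arm out of equilibrium after a switch.

\subsection{Existing Algorithms and Analyses}

The regenerative cycle algorithm of Tekin and Liu \cite{TL} and the deterministic sequencing algorithm of Liu, Liu and Zhao \cite{LLZ} both have logarithmic regret. Gafni and Cohen \cite{GC} combined features of the two in the Adaptive Sequencing Rules (ASR) algorithm, which explores each arm at a rate computed from its empirical gap.

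This feedback complicates the analysis, since the sample sizes depend on the estimates and the accuracy of the estimates depends on the sample sizes. The proof in \cite{GC} introduces a time $T_1$ after which the estimated rates stay in prescribed ranges, and shows that $\E T_1<\infty$ by Lezaud's inequality \cite{Lez}. A second argument, based on Gillman's inequality \cite{Gil}, bounds the exploitation errors. The later analyses of related algorithms in \cite{GYC,Graph} are also built around $T_1$. We know of no earlier simplification of the proof.

\subsection{Main Results}

This paper makes two contributions.
\begin{enumerate}
\item \emph{A simpler proof:} We derive the main theorem of \cite{GC} from one union bound over the blocks of samples that ASR collects. The key observation is that the rule for entering exploitation makes the error of each arm at most a third of its own empirical gap, truncated from below. This already forces the correct choice of arm, so $T_1$ is not needed.
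\item \emph{A stronger bound:} The same proof shows that the term $C_1\log_4t$ in the bound of \cite{GC} can be replaced by a term of order $\log\log t$.
\end{enumerate}

\subsection{Related Work}

Several ingredients come from earlier work. Splitting a sample into blocks whose lengths are distinct powers of two is an idea of \cite{LLZ}, used in \cite{GC} for the exploitation epochs. Qin, Klabjan and Russo \cite{QKR} bound all estimation errors by one random variable in best-arm identification. Arguments in which gap estimates control their own accuracy appear for independent rewards in \cite{SL,GKT}.

Lemma~\ref{lem:hoeffding} below is a known type of inequality. The sharp version is due to Le\'on and Perron \cite{LP}; see also the recent operator proof of Kachaiev \cite{Kac}. We do not need the sharp constant, and use a discrete-time form of the passage from a Poincar\'e inequality to a Hoeffding bound in \cite[Theorem~3.1]{GLWY}. Bounding transients by hitting times or bias functions, as in Lemma~\ref{lem:switch}, is standard \cite{AVW,Mou,HBAV}.

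\section{System Model and Problem Formulation}
\label{sec:model}

Arm $i\in\{1,\dots,N\}$ has a finite set $S^i$ of positive reward states and an irreducible, aperiodic, reversible transition matrix $P^i$. Let $\pi_i$ be its stationary law, $\mu_i$ its stationary mean, $\lambda_i$ its second largest eigenvalue, and $M^i_{\max}$ its largest mean hitting time between distinct states. Label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_N$, and put $g_i\triangleq\mu_1-\mu_i$. Arms $2,\dots,N$ are called \emph{bad}. Define
\begin{align*}
r_{\max}&\triangleq\max_i\sum_{s\in S^i}s, & \gamma&\triangleq1-\max_i\lambda_i\in(0,2),\\
\pi_{\min}&\triangleq\min_{i,s}\pi_i(s), & M&\triangleq\max_iM^i_{\max}\ge1,
\end{align*}
and
\begin{equation}
\label{eq:L}
b\triangleq\frac{r_{\max}^2}{\gamma},\qquad L\triangleq\frac{30\,b}{3-2\sqrt2}>128\,b.
\end{equation}

In slot $t$ the player selects arm $\phi(t)$ and receives its state $X_t$. Let $\mathcal F_t$ be the history up to and including $X_t$ and the choice of $\phi(t+1)$. If $\phi(t)=\phi(t+1)=i$, then $X_{t+1}$ has law $P^i(X_t,\cdot)$ given $\mathcal F_t$. Passive arms evolve arbitrarily, so we assume nothing about the state found after a switch. The regret is
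\[
r(t)\triangleq t\mu_1-\E\sum_{\tau=1}^tX_\tau .
\]

\section{The Adaptive Sequencing Rules (ASR) Algorithm}

We recall the algorithm of \cite{GC}. It uses $L$, a number $\Delta\in(0,g_2^2)$, a parameter $\epsilon>0$, and
\[
I\triangleq\frac{\epsilon^2\gamma}{192(r_{\max}+2)^2S_{\max}^2r_{\max}^2\hat\pi_{\max}^2},
\]
where $S_{\max}=\max_i|S^i|$ and $\hat\pi_{\max}$ is the largest of the numbers $\pi_i(s)$ and $1-\pi_i(s)$. Time is divided into epochs, each spent on one arm. All ties are broken arbitrarily.

\subsection{Exploration epochs}

The algorithm starts by playing each arm once. This counts as the first exploration epoch of the arm, and as an SB2 sub-block of length $1$. For $n\ge2$, the $n$th exploration epoch of an arm has two sub-blocks. SB1 lasts until the arm shows the state in which its previous exploration epoch ended. SB2 then lasts $4^{n-1}$ slots.\footnote{This is the indexing used in the proof in \cite{GC}. Taking the length to be $4^n$ for $n\ge2$ turns $4v_i+1$ into $4v_i+13$ in (\ref{eq:V}) and affects only the $O(1)$ terms.}

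Let $v_i(\tau)$ be the number of SB2 samples of arm $i$ taken before slot $\tau$, and let $\widetilde s_i(\tau)$ be their mean.

\subsection{Exploitation epochs}

Let $\overline s_i(\tau)$ be the mean of the SB2 and exploitation samples of arm $i$ taken before slot $\tau$. If the $n$th exploitation epoch begins at $\tau$, it plays an arm that maximizes $\overline s_i(\tau)$ for $2\cdot4^{n-1}$ slots. This length equals $2$ plus three times the total length of the earlier exploitation epochs, so it is less than $3\tau$. Hence
\begin{equation}
\label{eq:end}
\text{an exploitation epoch begun at $\tau$ ends before $4\tau$.}
\end{equation}

\subsection{The selection rule}

Suppose that an epoch begins at time $\tau$, after initialization. Put $\widehat g_i(\tau)\triangleq\max_j\widetilde s_j(\tau)-\widetilde s_i(\tau)$ and
\[
\widehat D_i(\tau)\triangleq\frac{4L}{\max\{\Delta,\ \widehat g_i(\tau)^2-\epsilon\}}.
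\]
If some arm $i$ satisfies
\begin{equation}
\label{eq:rule}
v_i(\tau)\le\max\{\widehat D_i(\tau),\,2/I\}\log\tau,
\end{equation}
the epoch explores such an arm. If no arm does, it is an exploitation epoch.

\section{Regret Analysis}

\subsection{The Regret Bound under ASR}

Throughout, $t\ge2$. The constants in $O(\cdot)$ depend only on the chains $(S^i,P^i)$ and the parameters of the algorithm. They do not depend on $t$, the initial states, the passive dynamics or the tie-breaking. The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{GC}}]
\label{th:GC}
In the model of Section~\ref{sec:model}, ASR satisfies
\begin{multline*}
r(t)\le C_1\log_4t+C_2\log t\\
+\Big(NA_{\max}+\sum_{i=2}^Ng_iM^i_{\max}\Big)\log_4\log t+O(1).
\end{multline*}
Here $A_{\max}=\max_i(\min_s\pi_i(s))^{-1}\sum_{s\in S^i}s$,
\begin{multline*}
C_1=A_{\max}+\frac3{\pi_{\min}}\sum_{i=2}^Ng_i\\
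\times\sum_{k\in\{1,i\}}\bigg(\frac1{\log2}+\frac{\sqrt{2L}\,(1-\lambda_k)|S^k|}{10\sum_{s\in S^k}s}\bigg),
\end{multline*}
and, with $\mathcal K=\{i\ge2:g_i^2-2\epsilon>g_2^2\}$,\footnote{In \cite{GC}, the quantity $g_i/(g_i^2-2\epsilon)$ is written in the equal form $1/(g_i+\sqrt{2\epsilon})+\sqrt{2\epsilon}/(g_i^2-2\epsilon)$.}
\begin{multline*}
C_2=4\sum_{i\in\mathcal K}g_i\max\Big\{\frac2I,\frac{4L}{g_i^2-2\epsilon}\Big\}\\
+4\sum_{i\ge2,\ i\notin\mathcal K}g_i\max\Big\{\frac2I,\frac{4L}\Delta\Big\}.
\end{multline*}
\end{theorem}

We deduce it from a stronger statement, which is proved in the Appendix.

\begin{theorem}
\label{th:main}
Let
\[
A_i\triangleq\max\Big\{\frac2I,\ \frac{4L}{\max\{\Delta,\,g_i^2-2\epsilon\}}\Big\}.
\]
In the model of Section~\ref{sec:model}, ASR satisfies
\begin{multline*}
r(t)\le4\sum_{i=2}^Ng_iA_i\log t\\
+4(N-1)\mu_1M\log_4\log t+O(1).
\end{multline*}
\end{theorem}

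\textit{Proof of Theorem~\ref{th:GC}}: Comparing term by term gives $4\sum_{i\ge2}g_iA_i\le C_2$. Since $C_1>0$,
\[
4(N-1)\mu_1M\log_4\log t\le C_1\log_4t+O(1).
\]
The remaining term of Theorem~\ref{th:GC} is bounded below. \eop

\subsection{Comparison with the Original Analysis}

The proof in \cite{GC} needs upper and lower bounds on $\widehat D_i(t)$ that fail with probability $O(t^{-\alpha})$ for some $\alpha>2$. It obtains them by joining the SB2 sub-blocks into one Markov path, estimating the visits to each state, and bounding the tail of the SB1 lengths. It then treats $\overline s_i$ by a separate argument.

Here one lemma covers both $\widetilde s_i$ and $\overline s_i$. We compare $\widehat D_i$ with the true gap in one direction only, and all we use about SB1 is its mean length. The values of $L$ and $I$ enter only through $L\ge128b$ and $I>0$, so Theorem~\ref{th:main} holds for any such values.

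The coefficient of $\log_4\log t$ in Theorem~\ref{th:main} may exceed the one in Theorem~\ref{th:GC}; the removed term $C_1\log_4t$ absorbs the difference. One reason is that we charge $\mu_1M$ for a switch, where \cite{GC} charges $A_{\max}$. The latter charge is too small in general. Take an arm with rewards $\{1,2\}$ that changes state with probability $p$, started from the law $(\frac34,\frac14)$. Its expected transient loss is $\sum_{k\ge0}\frac14(1-2p)^k=1/(8p)$, whereas the formula for $A_{\max}$ gives $6$ for every $p$.

\section{Conclusion}

We proved the regret bound of Gafni and Cohen by controlling all sample means with one random variable and then reading the selection rule path by path. The argument also shows that the whole logarithmic part of the regret comes from exploration. Exploitation errors contribute a constant, and hitting times enter the growing terms only at order $\log\log t$.

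\section{Appendix}

We now prove Theorem~\ref{th:main}. Step~1 bounds all estimation errors in terms of the variable $Z$ defined next. Steps~2 and~3 treat exploitation and exploration. Step~4 bounds the cost of switching and adds up the terms. Put
\[
\delta\triangleq\sqrt\Delta<g_2,\qquad
\eta\triangleq\min\Big\{\frac\delta{12},\frac\epsilon{8r_{\max}}\Big\}.
\]

\begin{definition}
A \emph{block} is an SB2 sub-block or an exploitation epoch. Let $Z$ be the smallest $z\in[0,\infty]$ such that every block ever played satisfies
\begin{equation}
\label{eq:Z}
\Big|\sum_{\tau\in\text{block}}(X_\tau-\mu_i)\Big|\le\sqrt{bmz}+\eta m,
\end{equation}
where $i$ is the arm of the block and $m$ is its length.
\end{definition}
\vspace{0.2cm}

\noindent\textbf{Step 1: Bounding all estimation errors:}

\begin{lemma}
\label{lem:hoeffding}
Let $Y_1,\dots,Y_m$ be a Markov chain with matrix $P^i$ and any initial law. For $x\ge0$,
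\[
\Pr\Big\{\Big|\sum_{k=1}^m(Y_k-\mu_i)\Big|>x\Big\}\le\frac2{\pi_{\min}}\,e^{-x^2/(bm)}.
\]
\end{lemma}

\textit{Proof}: Drop the index $i$ and work in $\ell^2(\pi)$, writing $\pi(\cdot)$ for the mean under $\pi$. Fix $\theta\in\mathbb R$, let $f(s)=s-\mu$, and let $F$ be multiplication by $e^{\theta f/2}$. The matrix $FPF$ is nonnegative and self-adjoint, so its norm is its Perron eigenvalue $\rho$. Applying $F$ to a Perron eigenvector and normalizing gives a vector $u$ with $\|u\|=1$ and $Pu=\rho e^{-\theta f}u$.

Let $\sigma^2=1-\pi(u)^2$ be the variance of $u$. Jensen's inequality for the probability measure $u^2\pi$, followed by the spectral gap, gives
\[
\rho\,e^{-\theta\pi(fu^2)}\le\rho\,\pi(e^{-\theta f}u^2)=\langle u,Pu\rangle\le1-\gamma\sigma^2.
\]
All states lie in $[0,r_{\max}]$, so by Cauchy--Schwarz,
\begin{align*}
|\pi(fu^2)|&=\big|\pi\big((s-\tfrac12r_{\max})(u^2-1)\big)\big|\\
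&\le\tfrac12r_{\max}\|u-1\|\,\|u+1\|=r_{\max}\sigma.
\end{align*}
Therefore $\log\rho\le|\theta|r_{\max}\sigma-\gamma\sigma^2\le b\theta^2/4$.

Hoeffding's lemma for a single bounded variable gives $\|F\mathbf1\|^2=\pi(e^{\theta f})\le e^{\theta^2r_{\max}^2/8}\le e^{b\theta^2/4}$. Thus, for the stationary chain,
\[
\E_\pi e^{\theta\sum_kf(Y_k)}=\langle F\mathbf1,(FPF)^{m-1}F\mathbf1\rangle\le e^{mb\theta^2/4}.
\]
Apply Markov's inequality with $\theta=\pm2x/(bm)$, and note that every initial law is at most $\pi/\pi_{\min}$. \eop

\begin{lemma}
\label{lem:Z}
We have $\E e^{Z/2}=O(1)$. Whenever an epoch begins at a time $\tau$ after initialization, both $\widetilde s_i(\tau)$ and $\overline s_i(\tau)$ are within
\begin{equation}
\label{eq:err}
\sqrt{\frac{LZ}{8v_i(\tau)}}+\eta
\end{equation}
of $\mu_i$, for every arm $i$.
\end{lemma}

\textit{Proof}: SB2 lengths are even powers of two and exploitation lengths are odd powers of two. Hence each arm has at most one block of each length $m$. The arm and length of a block are fixed before it starts. Given the history up to its first reward, its rewards therefore form a Markov chain, and Lemma~\ref{lem:hoeffding} applies.

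The square of the right side of (\ref{eq:Z}) is at least $bmz+\eta^2m^2$. A union bound over arms and lengths gives
\[
\Pr\{Z>z\}\le\frac{2N}{\pi_{\min}}\sum_{m\ge1}e^{-z-\eta^2m/b}\le\frac{2Nb}{\pi_{\min}\eta^2}\,e^{-z},
\]
which proves the first claim.

Each of the two sample means averages complete blocks, of total length $w\ge v_i(\tau)$. Their lengths are distinct powers of two, so the square roots of the lengths sum to at most $\sqrt w/(1-2^{-1/2})\le4\sqrt w$. Summing (\ref{eq:Z}) and dividing by $w$ bounds the error by $4\sqrt{bZ/w}+\eta$. By (\ref{eq:L}), this is at most (\ref{eq:err}). \eop

\noindent\textbf{Step 2: Bounding the exploitation errors:}

\begin{lemma}
\label{lem:exploit}
Every exploitation epoch that begins at a time $\tau\ge e^{Z/2}$ plays arm $1$.
\end{lemma}

\textit{Proof}: Omit the argument $\tau$ and let $d_i=\max\{\delta,\widehat g_i\}$. Since (\ref{eq:rule}) fails for every arm,
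\[
v_i>\widehat D_i\log\tau\ge\frac{4L}{d_i^2}\cdot\frac Z2 .
\]
By (\ref{eq:err}), both $\widetilde s_i$ and $\overline s_i$ are within $d_i/4+\eta\le d_i/3$ of $\mu_i$.

An arm $j$ that maximizes $\widetilde s_j$ has $d_j=\delta$, so $\max_j\widetilde s_j\le\mu_1+\delta/3$. It follows that $\widehat g_i\le g_i+\delta/3+d_i/3$ for every $i$. Hence
\[
d_i\le\max\{\delta,\ (3g_i+\delta)/2\}.
\]
This gives $d_1=\delta$. For a bad arm it gives $d_i<2g_i$, because $g_i>\delta$, and then
\[
\overline s_i<\mu_i+\frac{2g_i}3=\mu_1-\frac{g_i}3<\mu_1-\frac\delta3\le\overline s_1 .
\]
So arm $1$ is chosen. \eop

\noindent\textbf{Step 3: Bounding the exploration time:}
\vspace{0.1cm}

Fix the horizon $t$. Let $B\triangleq\max\{2/I,\,4L/\Delta\}$ and
\[
\ell\triangleq\log_4(12B\log t+4)=\log_4\log t+O(1).
\]

\begin{lemma}
\label{lem:explore}
At most $\ell$ exploration epochs of arm $i$ begin by time $t$. Their expected total length is at most $4A_i\log t+2M\ell+O(1)$.
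\end{lemma}

\textit{Proof}: Let $n$ be the number of these epochs and $V=(4^n-1)/3$ their total SB2 length. If $n\le1$, then $V\le1$ and all the bounds on $V$ in terms of $t$ below are trivial. Otherwise, let $\tau\le t$ be the start of the last of these epochs. By (\ref{eq:rule}),
\begin{equation}
\label{eq:V}
V=4v_i(\tau)+1\le4\max\{\widehat D_i(\tau),2/I\}\log\tau+1.
\end{equation}
In particular $V\le4B\log t+1$, so $n\le\ell$. Given the past, each SB1 has mean length at most $M+1\le2M$. The SB1 sub-blocks thus take at most $2M\ell$ slots in expectation. Summing over the arms, the number $U$ of exploration slots in $[1,t]$ satisfies $\E U=O(\log t)$.

It remains to show that $\E V\le4A_i\log t+O(1)$. Put $c=LI/(16\eta^2)$.

\emph{Case 1: some exploitation epoch began in $[e^{cZ},\tau)$.} At its start (\ref{eq:rule}) failed for all arms, so $v_j(\tau)>2cZ/I=LZ/(8\eta^2)$ for every $j$. All the errors (\ref{eq:err}) at time $\tau$ are then at most $2\eta$. Thus $\widehat g_i(\tau)\ge g_i-4\eta$, and
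\[
\widehat g_i(\tau)^2\ge g_i^2+2g_i(\widehat g_i(\tau)-g_i)\ge g_i^2-8\eta g_i\ge g_i^2-\epsilon .
\]
Now (\ref{eq:V}) gives $V\le4A_i\log t+1$.

\emph{Case 2: none did.} By (\ref{eq:end}), at most $4e^{cZ}$ exploitation slots precede $\tau$. With $a=A_i/B>0$,
\[
\tau\le4e^{cZ}+U\le4e^{cZ}\,t^a\,(1+Ut^{-a}).
\]
Substituting this into $V\le4B\log\tau+1$ gives
\[
V\le4A_i\log t+1+4B\big(\log4+cZ+Ut^{-a}\big).
\]

The last inequality holds in both cases. Take expectations, using $\E Z=O(1)$ from Lemma~\ref{lem:Z} and $t^{-a}\,\E U=O(1)$. \eop

\noindent\textbf{Step 4: Bounding the switching cost and concluding:}

\begin{lemma}
\label{lem:switch}
Let $J$ be the number of slots $\tau<t$ with $\phi(\tau+1)\ne\phi(\tau)$. Then
\[
\E\sum_{\tau=1}^t(\mu_{\phi(\tau)}-X_\tau)\le\mu_1M(1+\E J).
\]
\end{lemma}

\textit{Proof}: The function $\mu_i-s$ has mean zero under $\pi_i$ and $P^i$ is irreducible. So the equation $h_i(s)-(P^ih_i)(s)=\mu_i-s$ has a solution, which we normalize to have minimum $0$. By optional stopping, $h_i(s)$ is the expected sum of $\mu_i-Y_k$ along the chain started at $s$, before it first reaches a fixed zero of $h_i$. Hence $0\le h_i\le\mu_1M$.

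For $i=\phi(\tau)$, put $H_\tau=h_i(X_\tau)$ and $G_\tau=(P^ih_i)(X_\tau)$. Both lie in $[0,\mu_1M]$, and the sum in the lemma equals
\[
H_1-G_t+\sum_{\tau=1}^{t-1}(H_{\tau+1}-G_\tau).
\]
Given $\mathcal F_\tau$, the term $H_{\tau+1}-G_\tau$ has mean zero if there is no switch, and it is at most $\mu_1M$ if there is one. \eop

\textit{Proof of Theorem~\ref{th:main}}: Write
\[
r(t)=\E\sum_{\tau=1}^tg_{\phi(\tau)}+\E\sum_{\tau=1}^t(\mu_{\phi(\tau)}-X_\tau).
\]
By Lemma~\ref{lem:exploit} and (\ref{eq:end}), bad arms are exploited in at most $e^{Z/2}$ epochs and at most $4e^{Z/2}$ slots. Both numbers have mean $O(1)$ by Lemma~\ref{lem:Z}. Since $g_i\le\mu_1$, Lemma~\ref{lem:explore} bounds the first term by
\[
4\sum_{i=2}^Ng_iA_i\log t+2(N-1)\mu_1M\ell+O(1).
\]

Every switch occurs at the beginning or the end of an epoch on a bad arm, so $J\le2(N-1)\ell+2e^{Z/2}$. By Lemma~\ref{lem:switch}, the second term is at most $2(N-1)\mu_1M\ell+O(1)$. Adding the two bounds proves the theorem. \eop

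\end{document}
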